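# STEEPEST DESCENT WITH AVERAGED RESIDUALS FOR BOUNDED STRONGLY ACCRETIVE EQUATIONS IN SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be a bounded, demicontinuous, strongly accretive operator on a superreflexive Banach space whose norm need not be smooth. A deterministic variant of steepest descent is shown to find points in a ball of radius $\eta$ at which a convex combination of the values of $A$ has norm at most $\varepsilon$. The number of evaluations is polynomial in $1/\eta$ and $1/\varepsilon$. It involves neither a modulus of continuity of $A$ nor the modulus of smoothness of the given norm. In separable spaces, demicontinuity can be dropped for a residual set of initial points. No deterministic method has such a bound in a certain renorming of $C[0,1]$, or for strongly quasi-accretive operators in a certain renorming of Hilbert space.

## 1. INTRODUCTION

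Throughout, $E\neq\{0\}$ is a real Banach space, $I$ is its identity map, and $B(x,r)$ is the closed ball with centre $x$ and radius $r$. For $x\ne0$ put
$$S(x)=\{f\in E^*:\ \|f\|=1,\ \langle x,f\rangle=\|x\|\}.$$
The space is *smooth* if each $S(x)$ is a singleton.

Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing. We consider operators $A:E\to E$ such that, whenever $x\neq y$,
$$\langle Ax-Ay,f\rangle\ge\varphi(\|x-y\|)\quad\text{for some } f\in S(x-y). \tag{1}$$
The case $\varphi=0$ gives the ***accretive*** operators of Browder [2] and Kato [12]. The case $\varphi(t)=kt$, $k>0$, gives the ***strongly accretive*** operators with constant $k$. If $A$ has a zero $x^*$ and the latter inequality is required only for $y=x^*$, then $A$ is ***strongly quasi-accretive***. An operator is *bounded* if it maps bounded sets to bounded sets, and *demicontinuous* if it is norm-to-weak continuous.

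The usual explicit method for the equation $Ax=0$ is the steepest descent process
$$x_{n+1}=x_n-c_nAx_n,\qquad n\ge0. \tag{2}$$
The following theorem, which continues work of Reich [20], is representative of what is known about it.

**Theorem XR** (Xu and Roach [23]). *Let $E$ be uniformly smooth, and let $A$ be bounded and strongly quasi-accretive with zero $x^*$. For each $x_0$ there is $T(x_0)>0$ such that (2) converges strongly to $x^*$ whenever $0<c_n\le T(x_0)$, $c_n\to0$ and $\sum c_n=\infty$.*

Chidume [4] sought parameters that can be fixed in advance without estimating the modulus of smoothness. He obtained them from an inequality of Reich, still in uniformly smooth spaces; see also Morales and Chidume [16].

In other spaces, the classical results rely on continuity of $A$. Crandall and Pazy [7] treat continuous operators with steps found by a search. Chidume and Zegeye [5] assume that $\|Ax_{n+1}-Ax_n\|\to0$. The rates extracted for explicit schemes by Kohlenbach and Powell [13] use a modulus of uniform continuity or of uniform smoothness. This leaves two questions.

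(i) Is any a priori estimate possible when the norm is not uniformly smooth and no modulus of continuity of $A$ is available?

(ii) If so, is it enough that some *equivalent* norm be uniformly smooth, that is, that $E$ be superreflexive?

Renorming does not settle (ii), because a change of norm generally destroys accretivity. Moreover, if the error is measured by $\|x-x^*\|$ or by $\|Ax\|$, the answer to (i) is negative already in the plane (Theorem 3(a) below). We therefore use the notion of solution that is customary for discontinuous problems. It goes back to Filippov [8] for differential equations and to Goldstein [10] for optimization.

**Definition.** Let $\lambda=(\lambda_i)$ be nonnegative weights with sum $1$ on finitely many points $x_i$. Their *centre* and *averaged residual* are
$$z(\lambda)=\sum\lambda_ix_i,\qquad w(\lambda)=\sum\lambda_iAx_i .$$
Their *radius* is $\max\{\|x_i-z(\lambda)\|:\lambda_i>0\}$. They form an ***$(\eta,\varepsilon)$-solution*** if the radius is at most $\eta$ and $\|w(\lambda)\|\le\varepsilon$.

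This is a backward error. The centre solves, to within $\varepsilon$, the equation for an average of translates of $A$ by vectors of length at most $\eta$. Under either classical hypothesis, uniform smoothness or uniform continuity, it also controls the distance to the solution (Remark 2).

We show that both questions have affirmative answers for $(\eta,\varepsilon)$-solutions of bounded demicontinuous strongly accretive equations. Theorem 1 gives a deterministic process, with one evaluation of $A$ per step, that has a polynomial bound in every superreflexive space. In separable spaces it also covers discontinuous operators, for a residual set of initial points.

Theorems 2 and 3 give limits on all deterministic methods. The hypothesis on $E$ cannot be omitted, and accretivity cannot be weakened to quasi-accretivity. Thus the usual argument, which compares each iterate only with $x^*$, cannot prove Theorem 1.

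The closest results known to us concern gradients of Lipschitz functions on Hilbert space. There, Goldstein points can be found at a dimension-free rate by a randomized method [24], but not by a deterministic one [11], [21] unless the nonconvexity is restricted [14]. Those methods decrease the function, whereas an accretive operator need not have a potential.

Our process borrows two ideas. The averaging step is that of Frank and Wolfe [9] and Blackwell [1]. Moving along a vector normed by a prescribed functional is a device from the theory of normal solvability [3]. We combine them with a Lyapunov function that measures both the averaged residual and the spread of the points in an auxiliary norm.

We shall need two known results.

**Lemma 1** (Pisier [19]). *If $E$ is superreflexive, there are $p\in(1,2]$, $K\ge1$ and a norm $|\cdot|$ on $E$ such that, for all $x,y\in E$,*
$$\|x\|\le|x|\le K\|x\|,\qquad |x+y|^p+|x-y|^p\le2|x|^p+2K^p\|y\|^p. \tag{3}$$

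**Lemma 2** (Veselý [22]). *The points at which an accretive operator on a separable Banach space fails to be norm continuous form a set of the first category.*

We also use the fact that the norm of a reflexive space is Gâteaux differentiable on a dense set [18].

## 2. MAIN RESULTS

We first record when "some" in (1) may be replaced by "every". For continuous operators this is classical.

**Lemma 3.** *Let $A:E\to E$ be strongly accretive with constant $k$, and let $x\ne y$. Suppose that $E$ is smooth, or that $A$ is continuous at $x$, or that $A$ is demicontinuous. Then*
$$\langle Ax-Ay,f\rangle\ge k\|x-y\|\quad\text{for every } f\in S(x-y). \tag{4}$$

**Proof.** The smooth case is immediate.

Suppose that $A$ is continuous at $x$. Put $v=Ax-Ay$ and $x_s=x-sv$. For small $s>0$, let $f_s\in S(x_s-y)$ be given by (1). Then
$$\|x-y\|-s\langle v,f\rangle\le\|x_s-y\|\le\|x-y\|-s\langle v,f_s\rangle .$$
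Hence $\langle v,f\rangle\ge\langle v,f_s\rangle\ge k\|x_s-y\|-\|Ax_s-Ax\|$. Letting $s\to0$ gives (4).

Suppose that $A$ is demicontinuous. Take a countable rational subspace that contains $x,y$ and is invariant under $A$. Its closure $Y$ is weakly closed, so $A(Y)\subset Y$. By Lemma 2 there are $v_n\to0$ in $Y$ such that $A|_Y$ is continuous at $x+v_n$. The preceding case, applied in $Y$, gives
$$\langle A(x+v_n)-A(y+v_n),f\rangle\ge k\|x-y\|.$$
Now let $n\to\infty$. ∎

Let $E$ be superreflexive, fix $p$, $K$ and $|\cdot|$ as in (3), and put $q=p/(p-1)$. Accretivity, balls, unit vectors and the sets $S(x)$ always refer to the original norm.

Let $A:E\to E$ be bounded and strongly accretive with constant $k$. Given $x_0\in E$ and $0<\eta\le1$, choose
$$M_0\ge\sup_{B(x_0,2)}\|Ax\|,\qquad R=\frac{(K+1)M_0}{k},\qquad M\ge\sup_{B(x_0,R+2)}\|Ax\|,$$
and set
$$N=\frac{48K^2M}{k\eta},\qquad \gamma=N^{-q},\qquad \Lambda=\frac{3KM}{\eta^p}.$$
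The step length is any rational number $h$ with
$$24KM\gamma\le kh\le48KM\gamma. \tag{5}$$
For weights $\lambda$, write $\Phi_\lambda(x)=\sum_j\lambda_j|x-x_j|^p$.

**The process.** The initial weights $\lambda^0$ give mass $1$ to $x_0$. Suppose that $x_0,\dots,x_n$ and $\lambda=\lambda^n$ have been constructed, and let $w=w(\lambda)$. If $w=0$, keep these weights from now on. Otherwise proceed as follows.

1. Take $g\in E^*$ with $\langle w,g\rangle=|w|$ and $\langle v,g\rangle\le|v|$ for all $v$. Take a unit vector $u$ and $f\in S(u)$ with
$$\big\|f-g/\|g\|\big\|\le \frac{kh}{4M}.$$
By reflexivity, one may take $f=g/\|g\|$.

2. Put $\theta=\gamma^{q-1}|w|/(2KM)$. Among the indices with $\lambda_i>0$, let $i$ minimize
$$\langle Ax_i,g\rangle+2\Lambda(1-\theta)\,\Phi_\lambda(x_i-hu),$$
and set
$$x_{n+1}=x_i-hu. \tag{6}$$

3. Multiply the old weights by $1-\theta$, and give $x_{n+1}$ the weight $\theta$.

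4. While some point of positive weight is farther than $\eta$ from the current centre, set its weight to zero and renormalize. The resulting weights are $\lambda^{n+1}$.

Step 4 ends because a single point has radius zero. The only new value of $A$ that is needed is $Ax_{n+1}$.

If the two norms coincide, one may take $u=w/\|w\|$. Then (6) is a steepest descent step along the averaged residual, taken from one of the earlier iterates.

If $E$ is separable, so is $E^*$. In that case we fix a countable set $U$ of unit vectors such that $\bigcup_{u\in U}S(u)$ is dense in the unit sphere of $E^*$. Step 1 can then always be carried out with $u\in U$.

**Theorem 1.** *Let $E$ be superreflexive, and let $A:E\to E$ be bounded and strongly accretive with constant $k$. Assume one of the following.*

*(i) $A$ is demicontinuous or $E$ is smooth, and $x_0$ is arbitrary.*

*(ii) $E$ is separable, the directions $u$ are taken from $U$, and $x_0$ belongs to a certain residual set depending only on $A$ and $U$.*

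*Then every $\lambda^n$ has radius at most $\eta$, and*
$$\sum_{n=0}^\infty\|w(\lambda^n)\|\le K\|Ax_0\|\,N^{q^2}. \tag{7}$$
*In particular, for every $\varepsilon>0$ the process finds an $(\eta,\varepsilon)$-solution within*
$$1+\frac{K\|Ax_0\|}{\varepsilon}\left(\frac{48K^2M}{k\eta}\right)^{q^2} \tag{8}$$
*evaluations of $A$.*

*Moreover, $\lambda^n$ converges in $\ell_1$ to weights $\lambda^\infty$, and the centres $z(\lambda^n)$ converge strongly to a point $z$. Every $x_i$ with $\lambda_i^\infty>0$ lies in $B(z,\eta)$, and $z$ is an exact zero of the averaged operator*
$$\bar Ax=\sum_i\lambda_i^\infty A(x+x_i-z).$$

**Proof.** In case (ii), let $G$ be the set of continuity points of $A$ and let $\Gamma$ be the rational span of $U$. The set $\bigcap_{v\in\Gamma}(G-v)$ is residual by Lemma 2. If $x_0$ belongs to it, every iterate lies in $x_0+\Gamma\subset G$. Thus, in both cases, (4) holds for every pair of distinct iterates.

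Strong accretivity at two antipodal points of $B(x_0,2)$ gives $M\ge2k$. Hence $N\ge1$ and $\gamma\le1$. By (5),
$$h\le(\eta/K)N^{1-q}\le1 .$$
Since $(p-1)(q-1)=1$, it follows that
$$2\Lambda K^ph^p\le\frac{6K^2M}{\eta N}\,h=\frac{kh}8. \tag{9}$$

Next, let $w\ne0$ and $g$ be as in Step 1. By (3) and convexity,
$$\tfrac12\big(|w+v|+|w-v|\big)\le\big(|w|^p+K^p\|v\|^p\big)^{1/p}\le|w|+K^p\|v\|^p|w|^{1-p}.$$
As $|w-v|\ge|w|-\langle v,g\rangle$, we obtain
$$|w+v|\le|w|+\langle v,g\rangle+2K^p\|v\|^p|w|^{1-p}\qquad(v\in E). \tag{10}$$
Note also that $\|g\|\ge|w|/\|w\|\ge1$.

Define
$$V(\lambda)=\sum_{i,j}\lambda_i\lambda_j|x_i-x_j|^p,\qquad \Psi(\lambda)=|w(\lambda)|+\Lambda V(\lambda).$$
We prove by induction that each $\lambda=\lambda^n$ satisfies
$$\text{the radius of }\lambda\text{ is at most }\eta,\qquad \Psi(\lambda)\le|Ax_0|. \tag{11}$$
This is clear for $n=0$. Assume it for $\lambda=\lambda^n$, and abbreviate $w=w(\lambda)$, $V=V(\lambda)$, $\Phi=\Phi_\lambda$.

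**Claim 1.** $\|z(\lambda)-x_0\|\le R$.

Suppose not. Choose a point $d$ of Gâteaux differentiability of the norm with $\|d\|>R$ and $\|d-(z(\lambda)-x_0)\|\le1$. Let $f_d$ be the only element of $S(d)$. If $\lambda_i>0$, then $x_i-d\in B(x_0,2)$. Apply (1) to the pairs $x_i,\ x_i-d$ and average:
$$k\|d\|\le\sum_i\lambda_i\langle Ax_i-A(x_i-d),f_d\rangle\le\|w\|+M_0\le(K+1)M_0=kR. \tag{12}$$
This contradiction proves the claim.

All points of positive weight, and also $x_{n+1}$, therefore lie in $B(x_0,R+2)$, where $\|Ax\|\le M$. In particular $\|w\|\le M$ and $\theta\le\frac12$. If $w=0$ the induction is finished, so assume $w\neq0$.

**Claim 2.** The weights $\lambda^+$ produced by Step 3 satisfy
$$\Psi(\lambda^+)\le\Psi(\lambda)-\gamma^q|w|.$$

Interchanging the summation indices and using (3), we have
$$\sum_l\lambda_l\Phi(x_l-hu)=\frac12\sum_{l,j}\lambda_l\lambda_j\big(|x_l-x_j-hu|^p+|x_l-x_j+hu|^p\big)\le V+K^ph^p.$$
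Also $\sum_l\lambda_l\langle Ax_l,g\rangle=|w|$. The minimum in Step 2 is at most the $\lambda$-average, so (9) gives
$$\langle Ax_i,g\rangle-|w|+2\Lambda(1-\theta)\big(\Phi(x_{n+1})-V\big)\le\frac{kh}8. \tag{13}$$

Since $x_i-x_{n+1}=hu$ and $f\in S(u)$, inequality (4) gives $\langle Ax_i-Ax_{n+1},f\rangle\ge kh$. By the choice of $f$,
$$\langle Ax_i-Ax_{n+1},g\rangle\ge\|g\|\Big(kh-2M\cdot\frac{kh}{4M}\Big)\ge\frac{kh}2. \tag{14}$$

Now $w(\lambda^+)=w+\theta(Ax_{n+1}-w)$ and $\|Ax_{n+1}-w\|\le2M$. Also $(\theta/|w|)^{p-1}=\gamma(2KM)^{1-p}$. Hence (10) yields
$$|w(\lambda^+)|\le|w|+\theta\big(\langle Ax_{n+1},g\rangle-|w|+4KM\gamma\big). \tag{15}$$
Furthermore,
$$V(\lambda^+)=(1-\theta)^2V+2\theta(1-\theta)\Phi(x_{n+1})\le V+2\theta(1-\theta)\big(\Phi(x_{n+1})-V\big). \tag{16}$$
Combining (13)–(16) and then using (5), we find
$$\Psi(\lambda^+)-\Psi(\lambda)\le\theta\Big(-\frac{3kh}8+4KM\gamma\Big)\le-5KM\gamma\theta=-\frac52\gamma^q|w|.$$
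This proves the claim.

**Claim 3.** Each removal in Step 4 of a point of weight $a$ lowers $\Psi$ by at least $2KMa$.

Let $\mu$ and $\mu'$ be the weights before and after the removal of $x_l$. Then $a=\mu_l<1$. By Claim 2 and induction on the removals, $\Lambda V(\mu)\le|Ax_0|\le KM$. By convexity, $\Phi_\mu(x_l)\ge|x_l-z(\mu)|^p>\eta^p$. Thus
$$\Lambda\big(\Phi_\mu(x_l)-V(\mu)\big)\ge2KM.$$
From the identity $V(\mu)=(1-a)^2V(\mu')+2a\Phi_\mu(x_l)$ we get
$$\Lambda\big(V(\mu')-V(\mu)\big)\le-\frac{2a\Lambda\big(\Phi_\mu(x_l)-V(\mu)\big)}{(1-a)^2}\le-\frac{4KMa}{1-a}.$$
On the other hand,
$$|w(\mu')-w(\mu)|=\frac a{1-a}\,|w(\mu)-Ax_l|\le\frac{2KMa}{1-a}.$$
Adding the last two estimates proves the claim.

Claims 2 and 3, together with the stopping rule in Step 4, give (11) for $\lambda^{n+1}$. They also give
$$\Psi(\lambda^{n+1})\le\Psi(\lambda^n)-\gamma^q|w(\lambda^n)|.$$
Since $\Psi\ge0$ and $\gamma^{-q}=N^{q^2}$, summation yields (7). The weights $\lambda^n$ require $n+1$ evaluations, so (8) follows.

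Finally, the numbers $\theta$ are summable by (7), and the removed weights have sum at most $\frac12$ by Claim 3. Step 3 moves the weights by $2\theta$ in $\ell_1$, and a removal moves them by $2a$. Hence $\lambda^n$ converges in $\ell_1$ to some $\lambda^\infty$.

The sequences $(x_i)$ and $(Ax_i)$ are bounded, so
$$z(\lambda^n)\to z=\sum\lambda_i^\infty x_i,\qquad \bar Az=\sum\lambda_i^\infty Ax_i=\lim w(\lambda^n)=0 .$$
If $\lambda_i^\infty>0$, then $\lambda_i^n>0$ for all large $n$, and therefore $\|x_i-z\|\le\eta$. ∎

**Remark 1.** The operator is never assumed accretive in the auxiliary norm. That norm supplies the functional $g$ to be decreased, and the original norm supplies a direction along which $\langle Ax,g\rangle$ must decrease. The distance to a solution does not enter the proof, and $A$ need not have a zero. In case (i), Lemma 3 shows that $\bar A$ is strongly accretive with constant $k$, so $z$ is its only zero.

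**Remark 2.** Suppose that $A$ is strongly accretive with constant $k$ and $Ax^*=0$. Let $z$ be the centre of an $(\eta,\varepsilon)$-solution.

If $A$ is demicontinuous, apply (4) to the pairs $x_i,\ x^*+x_i-z$ and average. This gives
$$k\|z-x^*\|\le\varepsilon+\sup_{B(x^*,\eta)}\|Ax\|.$$
If $E$ is smooth with normalized duality map $j$, average the inequalities $k\|x_i-x^*\|^2\le\langle Ax_i,j(x_i-x^*)\rangle$. This gives
$$k\|z-x^*\|^2\le\varepsilon\|z-x^*\|+\max_{\lambda_i>0}\|Ax_i\|\,\|j(x_i-x^*)-j(z-x^*)\|.$$
So a modulus of continuity of either $A$ or $j$ turns (8) into an estimate of the ordinary error. The process itself uses neither modulus.

The theorem extends to the $\varphi$-strongly accretive operators considered in [4], provided that $\varphi$ is unbounded.

**Corollary 1.** *Let $E$ be superreflexive, and let $A:E\to E$ be bounded and satisfy (1) with $\varphi$ unbounded. Assume (i) or (ii) of Theorem 1. Let $M_0$ bound $\|Ax\|$ on $B(x_0,2)$, choose $R\ge2$ with $\varphi(R)\ge(K+1)M_0$, and let $M$ bound $\|Ax\|$ on $B(x_0,R+2)$. Then, for $0<\eta\le1$ and $\varepsilon>0$, an $(\eta,\varepsilon)$-solution can be found within*
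$$1+\frac{2K\|Ax_0\|}{\varepsilon}\left(\frac{96K^2(M+\varepsilon)R}{\varepsilon\eta}\right)^{q^2}$$
*evaluations.*

**Proof.** Put $k=\varepsilon/(2R)$ and $A'x=Ax+k(x-x_0)$. This operator is strongly accretive with constant $k$. It has the same continuity properties as $A$, and it is bounded by $M+\varepsilon$ on $B(x_0,R+2)$. Run the process for $A'$ with the present $R$ and with $M+\varepsilon$ in place of $M$.

The particular value of $R$ was used only in (12). For $\|d\|>R$, that estimate becomes
$$\varphi(\|d\|)+k\|d\|\le(K+1)M_0+2k,$$
which is again impossible. So the proof of Theorem 1 applies. Within the stated number of evaluations it gives an $(\eta,\varepsilon/2)$-solution for $A'$ with centre $z\in B(x_0,R)$. The averaged residuals of $A$ and $A'$ differ by $k(z-x_0)$, which has norm at most $\varepsilon/2$. ∎

**Corollary 2.** *Let $E$ be any normed space of finite dimension $d$. Under the hypotheses of Theorem 1 on $A$ and $x_0$, an $(\eta,\varepsilon)$-solution is found within*
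$$1+\frac{\sqrt d\,\|Ax_0\|}{\varepsilon}\left(\frac{48\,dM}{k\eta}\right)^4$$
*evaluations, where $R$ and $M$ are defined with $K=\sqrt d$.*

**Proof.** By John's theorem there is a Euclidean norm with $\|x\|\le|x|\le\sqrt d\,\|x\|$. The parallelogram law gives (3) with $p=2$ and $K=\sqrt d$. ∎

We turn to the limits of Theorem 1. A ***method*** is any deterministic rule that selects points $x_1,x_2,\dots$, each as a function of the earlier points and the values of $A$ at them. The rule may depend on the space in any way. It *finds an $(\eta,\varepsilon)$-solution in $n$ evaluations* if some weights on $x_1,\dots,x_n$ form one. In the next two proofs the operator is built while the method runs, as in Nemirovsky and Yudin [17].

**Theorem 2.** *For every $\delta>0$ there is a norm on $C[0,1]$ with $\|x\|_\infty\le\|x\|\le(1+\delta)\|x\|_\infty$ and the following property. For every method and every $n$, there is a Lipschitz operator $A$, strongly accretive with constant $1$ and satisfying $\|Ax-x\|\le1+\delta$ for all $x$, for which the method finds no $(\eta,\varepsilon)$-solution with $2\eta+\varepsilon<1$ in $n$ evaluations.*

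**Proof.** Put $\omega(t)=1+\delta/m$ if $t$ is rational with denominator $m$ in lowest terms, and $\omega(t)=1$ otherwise. Let $E$ be $C[0,1]$ with the norm
$$\|x\|=\sup_t\omega(t)|x(t)|.$$

Call $T:E\to E$ *admissible* if $|Tx(t)|\le1$ for all $x,t$, and $I-T/L$ is nonexpansive for some $L>0$. The latter condition then holds for every larger $L$. It says that, for each $t$, the function $x\mapsto x(t)-Tx(t)/L$ is Lipschitz with constant $1/\omega(t)$. Hence pointwise maxima and minima of two admissible operators are admissible. An admissible $T$ is Lipschitz and accretive, so $A=I+T$ belongs to the class in the statement.

**Claim.** Let $T$ be admissible, $x_1,\dots,x_l$ distinct points, $H\subset(0,1)$ an open interval, and $\sigma=\pm1$. There are an admissible $T'$ and an open interval $H'\subset H$ such that
$$T'x_m=Tx_m\ \ (m<l),\qquad T'x_l=\sigma\text{ on }H',\qquad T'x_l=Tx_l\text{ off }H.$$

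Take a rational $t_0\in H$ and a number $\rho$ with $1/\omega(t_0)<\rho<1$. For $m<l$ we have $|x_m(t_0)-x_l(t_0)|<\rho\|x_m-x_l\|$, and this persists near $t_0$. Only finitely many $t$ have $\rho\,\omega(t)>1$. So there are $c>0$ and an open interval $H''\subset H$ on which
$$\rho\,\omega(t)\le1,\qquad |x_m(t)-x_l(t)|\le\rho\|x_m-x_l\|-c\quad(m<l). \tag{17}$$

Let $\chi:[0,1]\to[-1,1]$ be continuous, equal to $-1$ off $H''$, and equal to $1$ on an open interval $H'\subset H''$. With $L=2/c$, define
$$Cx(t)=\max\Big\{-1,\ \min\big\{\chi(t),\ 1+L\big(\sigma x(t)-\sigma x_l(t)-\rho\|x-x_l\|\big)\big\}\Big\}.$$
For $t\notin H''$ this equals $-1$. For $t\in H''$, the function $x\mapsto\sigma x(t)-Cx(t)/L$ is obtained by a maximum and a minimum from
$$\sigma x(t)+\frac1L,\qquad \sigma x(t)-\frac{\chi(t)}L,\qquad \sigma x_l(t)-\frac1L+\rho\|x-x_l\|.$$
By (17), each of these is Lipschitz with constant $1/\omega(t)$. Thus $\sigma C$ is admissible. Also $Cx_l=\chi$, and (17) gives $Cx_m=-1$ for $m<l$. The operator $T'=\sigma\max\{\sigma T,C\}$ proves the claim.

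Now start with $T=0$ and run the method, ignoring repeated points. When it selects $x_l$, choose an open interval $H_l\subset(\frac1{l+1},\frac1l)$ and a sign $\sigma_l$ with $\sigma_lx_l\ge0$ on $H_l$. Apply the Claim to $(H_m,\sigma_m)$ for $m=1,\dots,l$ in turn, each time replacing $T$ by $T'$ and $H_m$ by $H'$. The intervals are disjoint, so no application undoes another. Report the value $x_l+Tx_l$.

Values once reported never change. Hence, after $n$ evaluations, the method has behaved exactly as it would for the final operator $A=I+T$. For all the indices $m\le l$ that have occurred,
$$\sigma_mx_m\ge0\quad\text{and}\quad Tx_l=\sigma_m\qquad\text{on }H_m .$$

Consider weights of radius at most $\eta$, and let $m$ be the least index of positive weight. If $\lambda_l>0$ and $t\in H_m$, then
$$\sigma_mAx_l(t)\ge\sigma_mx_m(t)-\|x_l-x_m\|+1\ge1-2\eta.$$
Therefore $\|w(\lambda)\|\ge1-2\eta$. ∎

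Part (a) of our last theorem is an elementary example in the spirit of the planar example of Crandall and Liggett [6]. Part (b) uses the theorem of Lin and Sternfeld [15]: every noncompact closed convex subset of a Banach space has a Lipschitz self-map $F$ with $\inf\|y-Fy\|>0$. Both spaces below are isomorphic to Hilbert spaces.

**Theorem 3.** *(a) Let $E=\mathbb R^2$ with the norm $|s|+|t|$. For every method and every $n$, there is a Lipschitz operator $A$, strongly accretive with constant $1$ and satisfying $\|Ax-x\|\le3$, with a zero $x^*$ such that $\|Ax_n\|\ge1$ and $\|x_n-x^*\|\ge1$.*

*(b) Let $E=\mathbb R\times\ell_2$ with the norm $|s|+\|y\|_2$. There is $\varepsilon_0>0$ with the following property. For every method and every $n$, there is a Lipschitz operator $A$, strongly quasi-accretive with constant $1$ and satisfying $\|Ax-x\|\le3$, for which the method finds no $(\varepsilon_0,\varepsilon_0)$-solution in $n$ evaluations.*

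**Proof.** Let $H=(a,a')\subset(-1,1)$ be a nonempty interval. Let $b$ equal $-1$ on $(-\infty,a]$, equal $1$ on $[a',\infty)$, and be affine on $[a,a']$. The equation $s+2b(s)=0$ has a unique root $s^*\in H$, and $|b(s^*)|<\frac12$. Put
$$\beta(s)=\min\{1,\ 2|b(s)-b(s^*)|\}.$$
Then $\beta(s^*)=0$, $\beta=1$ off $H$, and
$$|\beta(s)-\beta(s')|\le2|b(s)-b(s')|. \tag{18}$$

The operators below depend on $H$ only through $b$ and $\beta$. We may therefore arrange that the first coordinates of $x_1,\dots,x_n$ all avoid $H$. Indeed, start with $H=(-1,1)$. Whenever the method selects a first coordinate $s\in(a,a')$, replace $H$ by $(s,a')$ before answering. This changes no earlier answer.

(a) Define
$$A_\pm(s,t)=\big(s+2b(s),\ t\mp(1-\beta(s))\big).$$
Testing with $f=(\operatorname{sgn}(s-s'),\operatorname{sgn}(t-t'))$ and using (18) shows that both operators are strongly accretive with constant $1$. For $s\notin H$ they agree and have norm at least $1$. Their zeros $(s^*,\pm1)$ are at distance $2$ from each other, so one of them is at distance at least $1$ from $x_n$.

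(b) Take a Lin–Sternfeld map of the unit ball of $\ell_2$ and compose it with the metric projection onto that ball. The projection does not increase the distance to any point of the ball. We thus obtain an $L$-Lipschitz map $F:\ell_2\to\ell_2$ and $c>0$ with
$$\|Fy\|_2\le1,\qquad\|y-Fy\|_2\ge c\qquad(y\in\ell_2).$$
Define
$$A(s,y)=\big(s+2b(s),\ y-\beta(s)Fy\big),\qquad x^*=(s^*,0).$$
Then $Ax^*=0$. For $x=(s,y)\ne x^*$ and $f\in S(x-x^*)$,
$$\langle Ax,f\rangle\ge|s-s^*|+2|b(s)-b(s^*)|+\|y\|_2-\beta(s)\ge\|x-x^*\|.$$
So $A$ is strongly quasi-accretive with constant $1$.

At every selected point the second component of $A$ is $y-Fy$. Comparing with the value of $I-F$ at the second coordinate of the centre, we see that any weights of radius at most $\eta$ satisfy
$$\|w(\lambda)\|\ge c-(1+L)\eta .$$
It remains to take $\varepsilon_0=c/(3+L)$. ∎

**Remark 3.** Two points remain open. We do not know whether a space that admits a uniform bound under each of its equivalent norms must be superreflexive; Theorem 2 shows only that some hypothesis on the space is needed. We also do not claim that the exponent $q^2$ in (8) is optimal.
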